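# The Sharp Matrix–Vector Cost of Counting Spikes in Large Sample Covariance Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, to leading order, how many matrix–vector products are needed to count the spikes of an $N\times N$ sample covariance matrix. Suppose the distinct supercritical spikes have multiplicities $m_j$, and let $g_j$ be the Green's function of the bulk at the corresponding outliers. The answer is
$$\max_j\frac{m_j\log N}{4g_j}.$$
A restarted Chebyshev iteration attains this cost when it is given the bulk law and no information about the spikes. The bulk law is not needed either if the weakest spike is close enough to the detection threshold. The matching lower bound holds for all adaptive algorithms, for Gaussian data with a general population covariance whose bulk is one regular interval. When spikes are repeated, single-vector Lanczos and block Lanczos of every block size can be strictly suboptimal, however their output is processed.

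## 1. Introduction

Estimating the number of spikes is a basic task in high-dimensional statistics, and most estimators begin by computing eigenvalues. Abi Younes, Ding and Trogdon [1] showed that this can be avoided. They run $C\log N$ Lanczos steps, extend the resulting Jacobi matrix by constants, and count the poles of its Stieltjes transform. The constant $C$ is left unspecified.

Pole counting locates each outlier in order to count it. We ask whether counting can be done more cheaply, and how its cost depends on the spikes. It turns out that distinct spikes can share all of their cost, while equal spikes must be paid for one at a time. Neither single-vector nor block Lanczos is optimal in both respects.

### 1.1. The model and problem formulation

Let $X$ be a real $N\times M$ matrix with iid centered entries of variance $1/M$. Set
$$W=\Sigma^{1/2}XX^T\Sigma^{1/2},\qquad W_0=\Sigma_0^{1/2}XX^T\Sigma_0^{1/2}.$$
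Here $\Sigma_0$ has eigenvalues $\sigma_1\ge\dots\ge\sigma_N$, and $\Sigma$ is obtained by replacing the first $r$ of them by larger numbers, the spikes. The spikes take fixed values $\ell_1>\ell_2>\cdots$ with multiplicities $m_1,m_2,\dots$, and they lie above the BBP threshold [2].

The asymptotic spectral distribution $\mu_{\rm ASD}$ is the deformed Marchenko–Pastur law determined by $\Sigma_0$ and $N/M$. We assume that it is supported on one interval $[\gamma_-,\gamma_+]$; see Assumption 1. The spike $\ell_j$ produces $m_j$ outliers near $\psi(\ell_j)$, where
$$\psi(\ell)=\ell+\frac{\ell}{M}\sum_{k=1}^N\frac{\sigma_k}{\ell-\sigma_k}.$$
We move the bulk to $[-1,1]$ by setting
$$A=\frac{2W-\gamma_+-\gamma_-}{\gamma_+-\gamma_-},\qquad x_j=\frac{2\psi(\ell_j)-\gamma_+-\gamma_-}{\gamma_+-\gamma_-},$$
and we write $\mu$ for the corresponding image of $\mu_{\rm ASD}$. Define
$$g_j=\operatorname{arccosh}x_j,\qquad n_j=\frac{\log N}{4g_j},\qquad n_*=\max_j m_jn_j .$$
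For $\Sigma_0=I$ one has $g_j=\log\big((\ell_j-1)\sqrt{M/N}\big)$.

An *algorithm with $n$ products* chooses vectors $\mathbf q_1,\dots,\mathbf q_n$, adaptively and possibly at random, and receives each $W\mathbf q_t$ exactly. Other computation is free. A *Krylov method of width $b$* is an algorithm whose queries are $W^s\mathbf b_i$ for $i\le b$ and $0\le s<n/b$, where the $\mathbf b_i$ are independent standard Gaussian vectors. This class contains block Lanczos with block size $b$, and the estimator of [1] with $b$ starting vectors.

**Cost of Spike Detection.** *Find the smallest $n$ for which an algorithm with $n$ products can return $\widehat r$ with $\mathbb P(\widehat r=r)\to1$.*

### 1.2. An overview of the results and the approach

Theorems 4.3 and 6.4 give the following answer.

**Theorem (Informal).** *Fix $\varepsilon\in(0,1)$.*

1. *There is an algorithm that is given $\mu_{\rm ASD}$, knows nothing about the spikes, and counts them consistently with $(1+\varepsilon)n_*$ products.*
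2. *If $n_*\ge C_0r\log N$, the same holds without knowledge of $\mu_{\rm ASD}$. The constant $C_0$ does not depend on $r$ or on the distance of the spikes from the BBP threshold.*
3. *For Gaussian data with uniformly random population eigenvectors, $(1-\varepsilon)m_jn_j$ products do not suffice to distinguish multiplicity $m_j$ from $m_j-1$ consistently. This holds even when all other population eigenvalues are known.*
4. *For a Krylov method of width $b$, statement 3 holds with $m_j$ replaced by $b(2\lceil m_j/b\rceil-1)$ in the number of products.*

The constant $1/4$ has a simple origin. A polynomial of degree $n$ that is bounded on the bulk can multiply the outlier components of a Gaussian vector by about $e^{ng_j}$. The vector aligns with an eigenvector only when these components reach $N^{1/2}$. Its squared norm, however, has bulk fluctuations of order $N^{1/2}$, so the components become visible at size $N^{1/4}$.

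When a component becomes visible, the algorithm stores the vector, removes that component with a short filter, and adds a fresh Gaussian vector. Components at the other spikes barely change and keep growing. Thus every spike $\ell_j$ yields a new independent direction after each $n_j$ products, and all spikes do so in parallel.

The lower bound has three ingredients.

- An adaptive algorithm is encoded by a product of $n$ elementary matrix factors.
- A determinant inequality shows that some direction in the outlier eigenspace remains invisible.
- Adding or deleting invisible directions gives an inequality between the laws of the transcript at multiplicities $m-1$, $m$ and $m+1$. It replaces a second moment computation, which adaptivity makes difficult.

The results are asymptotic and assume exact arithmetic. The error terms decay slowly, and no claim is made about performance at practical sizes. The lower bound concerns products with $W$, and does not cover separate products with the data matrix and its transpose. When $\mu_{\rm ASD}$ is unknown and all spikes are strong, our two bounds need not match.

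### 1.3. Review and discussion of earlier work

The relevant literature falls into three groups.

- **Lower bounds for spiked matrices.** Simchowitz, El Alaoui and Recht [16, 17] proved logarithmic lower bounds for detecting a spike and for finding a planted eigenspace in the deformed Wigner model. These are tight up to constant factors. The use of a determinant to track several planted directions is taken from [17]. Garza-Vargas and Kulkarni [9] showed that Lanczos can miss an outlier for $c\log N$ steps. Zhang [20] found the sharp degree, $\log N/(2g)$ in our notation, at which $p(A)\mathbf b$ approximates the top eigenvector of a rank-one spiked GOE matrix. For one spike, $n_*$ is half of this value.

- **Krylov reductions and block size.** Chewi et al. [4] reduce adaptive algorithms on rotationally invariant inputs to block Krylov methods; see also [6]. That reduction grants a width and a depth both of order $n$, so it cannot see the factor $m_j$. Lemma 5.1 is a version that keeps the exact count. For low-rank approximation, [3, 12] show that block size matters only up to logarithmic factors, including logarithms of spectral gaps, and [19] determines the worst-case complexity up to logarithms.

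- **Counting and filtering.** Stochastic eigenvalue counts [7] estimate the trace of an approximate spectral projector. Reading a count from the Gram matrix of a few iterated probes is familiar from graph clusterability testing [5]. Polynomial restarts are standard [18], but they normally suppress unwanted eigenvalues. Ours suppresses the eigenvalue that has just been seen.

The pilot estimator in Section 2.2 uses the constant extension of [1]. Sections 5 and 6 use Blaschke–Potapov products [15], the idea of balanced truncation [13], and Gaussian integration by parts combined with Stein's method [14]. To our knowledge, the threshold $n_*$, the algorithm attaining it, and the separation from Lanczos are new.

### 1.4. Organization and conventions

Section 2 presents the algorithms. Section 3 collects the random matrix input, and Section 4 proves the upper bound. Sections 5 and 6 prove the lower bound. Four technical lemmas are proved in Appendix A.

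Throughout, $L=\log N$ and $n=O(L)$. The notation $\widetilde O$ hides fixed powers of $L$, and "with high probability" means with probability tending to one. We write $T_k$ for the Chebyshev polynomials and $\|p\|=\max_{[-1,1]}|p|$. The eigenvalues of $A$ are $\lambda_1\ge\dots\ge\lambda_N$, with eigenvectors $\mathbf u_a$. The set $I_j$ contains the $m_j$ indices that belong to the spike $\ell_j$.

## 2. The proposed algorithms

### 2.1. Counting with a given bulk

Let $\mathbf b_1,\mathbf b_2,\dots$ be independent standard Gaussian vectors, called probes. For $\mathbf w=\sum_ip_i(A)\mathbf b_i$ and $\mathbf w'=\sum_ip_i'(A)\mathbf b_i$, with known polynomials $p_i,p_i'$, define the *excess inner product*
$$[\mathbf w,\mathbf w']=\mathbf w^T\mathbf w'-N\int\sum_ip_ip_i'\,d\mu .$$
The following parameters depend only on $N$:
$$D_1=\lceil\sqrt L\rceil,\qquad D_2=\Big\lceil\frac{L}{\sqrt{\log L}}\Big\rceil,\qquad \Gamma=e^{(\log L)^2},\qquad \mathcal Y=L^{-1}\mathbb Z\cap[1,\log L].$$
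Note that $\Gamma=N^{o(1)}$ and that $\Gamma$ exceeds every fixed power of $L$. For $y\in\mathcal Y$ put
$$k_y(x)=\Big(1-\frac{(x-y)^2}{4\log^2L}\Big)^{D_1}.$$

**Algorithm P.1 (Spike counting).** *Input:* $W$, a budget $n$, the bulk law and its endpoints, and an integer $n_0\ge0$.

1. Set $\mathbf w=T_{n_0}(A)\mathbf b_1$, and let $\mathcal V$ be an empty list.
2. While the budget permits, test whether $[\mathbf w,\mathbf w]<\Gamma^3\sqrt N$.
   - If so, *amplify*: replace $\mathbf w$ by $T_{D_1}(A)\mathbf w$.
   - If not, *restart*. Append $T_s(A)\mathbf w$, $0\le s\le2D_1$, to $\mathcal V$. Choose $y\in\mathcal Y$ maximizing $[k_y(A)\mathbf w,\mathbf w]$. Replace $\mathbf w$ by
   $$\Big(\frac{A-y}{1+y}\Big)^{D_2}\mathbf w+\mathbf b,$$
   where $\mathbf b$ is the next unused probe.
3. Return the number $\widehat r$ of eigenvalues of $([\mathbf w,\mathbf w'])_{\mathbf w,\mathbf w'\in\mathcal V}$ that exceed $\Gamma\sqrt N$.

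Every polynomial applied here has norm at most one. A restart costs $2D_1+D_2=o(L)$ products.

### 2.2. Pilot estimation of the bulk

When the bulk is unknown, we estimate it inside the Krylov space that Step 1 of Algorithm P.1 builds anyway. Let $\tau$ be the constant in Assumption 1, and let $\kappa=\kappa(\tau)$ be the rate in Lemma 3.1(c). Set
$$B=5/\tau,\qquad \eta_0=\frac\tau8\big(\cosh(\kappa/3)-1\big),\qquad k_1=\lceil L/(2\kappa)\rceil,\qquad k_2=\lceil C'L\rceil,$$
with $C'=C'(\tau)$ sufficiently large.

**Algorithm P.2 (Bulk estimation).**

1. Let $\widetilde\gamma$ be the largest Ritz value after $D_1$ Lanczos steps for $(W,\mathbf b_1)$.
2. Form the polynomial $\phi(\lambda)=\mathbb P\big(\mathrm{Bin}(k_2,\lambda/B)\le k_2(\widetilde\gamma+2\eta_0)/B\big)$.
3. Run Lanczos for $(W,\phi(W)\mathbf b_1)$ to obtain the Jacobi entries $\widehat a_k,\widehat b_k$ for $0\le k\le k_1$.
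4. Extend both sequences by their last values. Return the spectral measure $\widehat\mu$ of this Jacobi matrix and $\widehat\gamma_\pm=\widehat a_{k_1}\pm2\widehat b_{k_1}$.

These steps use only the vectors $W^s\mathbf b_1$ with $s\le k_1+k_2+1$. We then run Algorithm P.1 with the estimated bulk, the same $\mathbf b_1$, and $n_0=k_1+k_2+1$. Thus $n_0\le C_0L$ for some $C_0=C_0(\tau)$.

## 3. Large sample covariance matrices and polynomial moments

Let $m_{\rm dMP}(z)$ be the solution of $z=\psi(-1/m)$ that maps the upper half-plane to itself. It is the Stieltjes transform of $\frac NM\mu_{\rm ASD}+(1-\frac NM)\delta_0$. The BBP threshold is $\ell_+=-1/m_{\rm dMP}(\gamma_+)$.

**Assumption 1.** There are constants $\tau,\varpi>0$ for which the following hold.

- **(a)** $\tau\le N/M\le1-\tau$, and each moment of the entries of $\sqrt MX$ is bounded.
- **(b)** $\tau\le\sigma_k\le\tau^{-1}$, $\gamma_-\ge\tau$, $\gamma_+-\gamma_-\ge\tau$, and $\min_k|\sigma_k^{-1}+m_{\rm dMP}(\gamma_\pm)|\ge\tau$. The density of $\mu_{\rm ASD}$ is $h(\lambda)\sqrt{(\gamma_+-\lambda)(\lambda-\gamma_-)}$. The functions $h$ and $1/h$ are analytic and bounded by $\tau^{-1}$ within distance $\tau$ of $[\gamma_-,\gamma_+]$.
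- **(c)** The numbers $\ell_j,m_j$ do not depend on $N$, and $\ell_++\varpi\le\ell_j\le\tau^{-1}$.

The derivative $\psi'(\ell)=1-M^{-1}\sum_k\sigma_k^2/(\ell-\sigma_k)^2$ vanishes at $\ell_+>\sigma_1$, so $\psi'\asymp1$ on $[\ell_++\varpi/2,\infty)$. Hence the $x_j$ are bounded, and they are separated from $1$ and from each other.

We use three known results.

**Lemma 3.1.** *Under Assumption 1:*

*(a) With high probability, $|\lambda_a-x_j|\le N^{-2/5}$ for all $a\in I_j$.*

*(b) With high probability, $|\lambda_a|\le1+N^{-1/2}$ for all $a>r$, and*
$$\sup_x\big|\#\{a>r:\lambda_a\le x\}-N\mu((-\infty,x])\big|\le N^{1/4}.$$
*The same holds for $W_0$, with $r=0$.*

*(c) There is $\kappa=\kappa(\tau)>0$ such that the Jacobi entries of $\mu_{\rm ASD}$ satisfy*
$$a_k=\frac{\gamma_++\gamma_-}2+O(e^{-\kappa k}),\qquad b_k=\frac{\gamma_+-\gamma_-}4+O(e^{-\kappa k}).$$

*Proof.* Part (a) is from [8]; see [1, Lemma 4.3]. For $W_0$, part (b) follows from eigenvalue rigidity [10]. It passes to $W$ by interlacing, because $X^T(\Sigma-\Sigma_0)X$ is positive semidefinite of rank at most $r$. Part (c) is from [11]; see [1, Theorem 3.1], applied to a measure without atoms. ∎

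A polynomial $p$ of degree at most $k$ has Chebyshev coefficients bounded by $2\|p\|$, and it satisfies the classical inequalities
$$\Big\|\frac{dp}{dx}\Big\|\le k^2\|p\|,\qquad |p(x)|\le\|p\|e^{k\operatorname{arccosh}|x|}\ \ (|x|\ge1),\qquad \|p\|\le C(k+1)^{3/2}\|p\|_{L^2(\mu)}.\tag{3.1}$$
The last one follows by expanding in Chebyshev polynomials of the second kind. Summation by parts and Lemma 3.1(b) give
$$\sum_{a>r}p(\lambda_a)=N\int p\,d\mu+\widetilde O(N^{1/4})\|p\|,\qquad\deg p\le L^2.\tag{3.2}$$

The numbers $\xi_{ai}=\mathbf u_a^T\mathbf b_i$ are independent standard normals, independent of $W$.

**Lemma 3.2.** *With high probability, simultaneously for all $i,k\le L$ and all $p$ of degree at most $L^2$,*
$$\mathbf b_i^Tp(A)\mathbf b_k=\delta_{ik}N\int p\,d\mu+\sum_{a\le r}p(\lambda_a)\xi_{ai}\xi_{ak}+\widetilde O(\sqrt N)\|p\|.$$

*Proof.* Condition on a spectrum satisfying Lemma 3.1(b). For $p=T_s$, the error has mean $\widetilde O(N^{1/4})$ by (3.2), and variance $O(N)$. The sum of the absolute errors over $s\le L^2$ and $i,k\le L$ therefore has expectation $O(L^4\sqrt N)$. With high probability it is at most $L^5\sqrt N$. Now expand $p$ in Chebyshev polynomials. ∎

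Because the bound is simultaneous, it applies to polynomials chosen adaptively.

## 4. Analysis of the algorithms

Call an input $(\widehat\mu,\widehat\gamma_\pm)$ *accurate* if, with high probability,
$$|\widehat\gamma_\pm-\gamma_\pm|=\widetilde O(N^{-1/2}),\qquad\Big|\int p\,d(\widehat\mu-\mu_{\rm ASD})\Big|=\widetilde O(N^{-1/2})\max_{[\gamma_-,\gamma_+]}|p|$$
for all $p$ of degree at most $L^2$. The input may depend on $W$ and $\mathbf b_1$.

### 4.1. Analysis of Algorithm P.1

**Proposition 4.1.** *Suppose Assumption 1 holds, the input is accurate, and for some fixed $\varepsilon>0$,*
$$n\ge\max\{n_0,n_j\}+(m_j-1)n_j+\varepsilon L\qquad\text{for every }j.$$
*Then Algorithm P.1 returns $r$ with high probability.*

*Proof.* In this proof $A$ and $\lambda_a$ are normalized with $\widehat\gamma_\pm$, while the $x_j$ keep their deterministic values. By Section 3, with high probability we have $|\lambda_a-x_j|\le N^{-1/3}$ for $a\in I_j$, and $|\xi_{ai}|\le L$ for $a\le r$ and $i\le L$. Moreover, all vectors formed by the algorithm satisfy
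$$[\mathbf w,\mathbf w']=\sum_{a\le r}(\mathbf u_a^T\mathbf w)(\mathbf u_a^T\mathbf w')+\widetilde O(\sqrt N).\tag{4.1}$$
Here we used that, by (3.1), moving the endpoints by $N^{-1/3}$ changes polynomial norms by a factor $1+o(1)$.

Let $Z=(\mathbf u_a^T\mathbf w)_{\mathbf w\in\mathcal V,\,a\le r}$. The matrix in Step 3 is $ZZ^T+\widetilde O(\sqrt N)$ in operator norm. Hence $\widehat r\le r$, and it remains to prove $Z^TZ\succeq\Gamma^2\sqrt N\,I$.

*Step 1: each restart locates a spike.* At a restart, $S=\sum_{a\le r}(\mathbf u_a^T\mathbf w)^2$ is at least $\Gamma^3\sqrt N/2$. Compare the chosen $y$ with the grid point nearest to the outlier that contributes most to $S$. By (4.1),
$$\sum_{a\le r}k_y(\lambda_a)(\mathbf u_a^T\mathbf w)^2\ge\frac S{2r}.$$
Since $0\le k_y(\lambda_a)\le1$, some index $a$ satisfies both
$$k_y(\lambda_a)\ge\frac1{2r^2}\qquad\text{and}\qquad(\mathbf u_a^T\mathbf w)^2\ge\frac{\Gamma^3\sqrt N}{4r^2}.\tag{4.2}$$
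The first inequality gives $|y-\lambda_a|=O(\log L/\sqrt{D_1})$. If $a\in I_j$, it follows that $|y-x_j|\le L^{-1/5}$. We then say that the restart has *type $j$*.

*Step 2: a restart of type $j$ erases the past at $x_j$.* The restarts of type $j$ cut the run into *$j$-epochs*. We assign the probe added at such a restart to the next epoch.

A filter of type $j$ has modulus at most $L^{-D_2/5}$ at each $\lambda_a$ with $a\in I_j$. This is smaller than any fixed negative power of $N$. Any other multiplier $q$, of degree $k$, has its zeros at distance at least $c$ from $x_j$, and
$$e^{-Ck}\le|q(x_j)|\le e^{Ck},\qquad q(\lambda_a)/q(x_j)=1+O(kN^{-1/3}).\tag{4.3}$$
At a test, write $\mathbf w=\sum_ip_i(A)\mathbf b_i$. Let $E$ index the probes of the current $j$-epoch, and put
$$\alpha_j^2=\sum_{i\in E}p_i(x_j)^2,\qquad\zeta_a=\alpha_j^{-1}\sum_{i\in E}p_i(x_j)\xi_{ai}.$$
The total degree is $O(L)$, so $\alpha_j\ge N^{-C}$, and probes from earlier epochs contribute negligibly. Therefore
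$$\mathbf u_a^T\mathbf w=\alpha_j\big(\zeta_a+O(N^{-1/4})\big),\qquad a\in I_j.\tag{4.4}$$

*Step 3: a union bound removes the adaptivity.* A *schedule* is a sequence of amplifications and restarts that fits the budget, with each restart point within $L^{-1/5}$ of some $x_j$. It contains $O(\sqrt{\log L})$ restarts, and each is specified in at most $L^3$ ways. So there are $\exp(O((\log L)^{3/2}))$ schedules.

For a fixed schedule, each $\zeta_a$ is standard normal. At $m_j$ tests in distinct $j$-epochs, the rows $(\zeta_a)_{a\in I_j}$ form an $m_j\times m_j$ standard Gaussian matrix. Its least singular value is below $t$ with probability $O(t)$. A union bound shows that, with high probability and for all schedules, all the $|\zeta_a|$ and all these singular values are at least $\Gamma^{-1/4}$.

*Step 4: the length of an epoch.* At a restart of type $j$, (4.2), (4.4) and $|\zeta_a|\le L^{3/2}$ give
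$$\alpha_j^2\ge\Gamma^3\sqrt N/L^4.\tag{4.5}$$
By (4.3), each completed $j$-epoch therefore costs at least $cL$ products. Hence there are only $O(1)$ restarts in total.

At a test that leads to amplification, (4.1), (4.4) and Step 3 give $\alpha_j\le N^{1/4+o(1)}$ for every $j$. Let $k$ be the total degree of the Chebyshev factors applied so far in the current $j$-epoch. Consider the first probe of the epoch. Since $T_s(x_j)\ge e^{sg_j}/2$,
$$\log\alpha_j\ge kg_j-O(1+k/D_1)-O(D_2)=kg_j-o(L).$$
Thus $k\le n_j+o(L)$. The first $j$-epoch costs at most $\max\{n_0,n_j\}+o(L)$ products, and each later one costs at most $n_j+o(L)$. The budget therefore includes $m_j$ restarts of type $j$, for every $j$.

*Step 5: the rank.* Let $c\in\mathbb R^r$ be a unit vector. Choose $j$ with $\sum_{a\in I_j}c_a^2\ge1/r$, and set $f(x)=\prod_{a\le r,\,a\notin I_j}(x-\lambda_a)$. This polynomial has bounded Chebyshev coefficients, and $|f(\lambda_a)|\asymp1$ for $a\in I_j$.

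Let $\mathbf w_1,\dots,\mathbf w_{m_j}$ be the vectors tested at $m_j$ restarts of type $j$. The list $\mathcal V$ contains $T_s(A)\mathbf w_t$ for all $s\le r$. So each of the $m_j$ numbers
$$\sum_{a\in I_j}(\mathbf u_a^T\mathbf w_t)f(\lambda_a)c_a$$
is a bounded linear combination of entries of $Zc$. By (4.4), (4.5) and Step 3,
$$|Zc|^2\ge C^{-1}\Gamma^{-1/2}\,\Gamma^3\sqrt N/L^4\ge\Gamma^2\sqrt N.\qquad∎$$

### 4.2. Analysis of Algorithm P.2

**Lemma 4.2.** *Under Assumption 1, the output of Algorithm P.2 is accurate.*

*Proof.* The number $\widetilde\gamma$ is the largest Rayleigh quotient of $p(W)\mathbf b_1$ over $\deg p<D_1$. Normalize $p$ in $L^2(\mu_{\rm ASD})$. By (3.1), it has size at most $N^{o(1)}$ on the whole spectrum. By Lemma 3.2, its Rayleigh quotient is $\int\lambda p^2\,d\mu_{\rm ASD}+o(1)$. Taking $p$ proportional to $(\lambda-\gamma_-)^{D_1-1}$ shows that $\widetilde\gamma=\gamma_++o(1)$.

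With high probability $\|W\|\le B$. On $[0,B]$ we have $0\le\phi\le1$. Hoeffding's inequality bounds $1-\phi$ on $[0,\gamma_+]$, and $\phi$ on $[\gamma_++4\eta_0,B]$, by $e^{-2k_2\eta_0^2/B^2}$.

Let $p$ have degree at most $2k_1+2$ and be bounded by one on the bulk. At an outlier below $\gamma_++4\eta_0$, (3.1) and the choice of $\eta_0$ give $|p|\le CN^{1/3}$. At the other outliers $|\phi^2p|\le1$, provided $C'$ is large. Lemma 3.2 now gives
$$N^{-1}\mathbf b_1^T\phi(W)^2p(W)\mathbf b_1=\int p\,d\mu_{\rm ASD}+\widetilde O(N^{-1/2}).$$

Let $p_k$ be the orthonormal polynomials of $\mu_{\rm ASD}$, which are $\widetilde O(1)$ on the bulk. Apply the last display to $p_ip_k$ and $\lambda p_ip_k$ within the allowed degree. The Gram matrix of $p_0,\dots,p_{k_1+1}$ is then $I+\widetilde O(N^{-1/2})$. Gram–Schmidt shows that $\widehat a_k-a_k$ and $\widehat b_k-b_k$ are $\widetilde O(N^{-1/2})$ for $k\le k_1$.

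Since $e^{-\kappa k_1}\le N^{-1/2}$, Lemma 3.1(c) gives the bound on $\widehat\gamma_\pm$. It also gives $\|\widehat J-J\|=\widetilde O(N^{-1/2})$ for the estimated and true Jacobi operators. Normalize both so that $J$ has spectrum $[-1,1]$. The Chebyshev recurrence yields
$$\|T_s(\widehat J)-T_s(J)\|\le Cs^2\|\widehat J-J\|,\qquad s\le L^2.$$
Taking the $(1,1)$ entry and expanding in Chebyshev polynomials completes the proof. ∎

Proposition 4.1 and Lemma 4.2 give the upper bound.

**Theorem 4.3.** *Suppose Assumption 1 holds with $r\ge1$, and fix $\varepsilon>0$.*

*(a) Given $\mu_{\rm ASD}$ and $n_0=0$, Algorithm P.1 satisfies $\mathbb P(\widehat r=r)\to1$ whenever $n\ge(1+\varepsilon)n_*$.*

*(b) Given only $\tau$, Algorithms P.2 and P.1 together satisfy $\mathbb P(\widehat r=r)\to1$ whenever*
$$n\ge(1+\varepsilon)\max_j\big(m_j\max\{n_j,C_0\log N\}\big).$$
*The right side equals $(1+\varepsilon)n_*$ if $n_*\ge C_0r\log N$.*

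For $r=0$, both procedures return zero with high probability, by (4.1).

## 5. Adaptive queries and matrix polynomials

From now on $X$ is Gaussian and the eigenvector matrix of $\Sigma$ is Haar distributed. The law of $A$ is then orthogonally invariant. Algorithms may know $\sigma_1,\dots,\sigma_N$, so products with $W$ and with $A$ are equivalent.

### 5.1. Reduction to a Gaussian experiment

Let $\mathcal S$ be the space of real symmetric $d\times d$ matrix polynomials of degree at most $2n$, where $d=O(L)$. Give it the norm $|F|^2=2\int\operatorname{tr}F^2\,d\mu$. Its dimension is $O(L^3)$. For vector polynomials put $p\odot q=(pq^T+qp^T)/2$.

A *moment procedure* examines a linear functional $\mathcal M$ on $\mathcal S$ in $n$ steps. It starts from the constant vector polynomials $\mathcal P_0=\mathbb R^d$. At step $t$ it chooses $p_t\in\mathcal P_{t-1}$ and sets
$$\mathcal P_t=\mathcal P_{t-1}+\mathbb R\,xp_t .$$
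Write $\mathcal F_t=\operatorname{span}\{p\odot q:p,q\in\mathcal P_t\}$. The choice of $p_t$ depends only on a random seed and on $\mathcal M|_{\mathcal F_{t-1}}$. The output depends only on the *transcript* $\mathsf t$, which consists of the seed and $\mathcal M|_{\mathcal F_n}$.

**Lemma 5.1.** *For every algorithm with $n$ products there is a moment procedure, with $d=n$, whose output has the same law given the spectrum when it is applied to*
$$\mathcal M(F)=\sum_{a=1}^N\xi_a^TF(\lambda_a)\xi_a .$$
*Here the $\xi_a\in\mathbb R^d$ are independent standard Gaussian vectors. For a Krylov method of width $b$, one may take $d=b$ and let $p_t$ run through $x^s\mathbf e_i$ in order of increasing degree.*

**Lemma 5.2.** *Uniformly over spectra satisfying Lemma 3.1(b), the functional*
$$F\mapsto N^{-1/2}\Big(\sum_{a>r}\xi_a^TF(\lambda_a)\xi_a-N\int\operatorname{tr}F\,d\mu\Big)$$
*is within total variation distance $o(1)$ of a standard Gaussian vector in $\mathcal S$.*

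*Proofs.* See Appendix A. ∎

We extend the procedure arbitrarily to functionals on which it is undefined. At a cost of $o(1)$ in all probabilities, we may then assume that
$$\mathcal M(F)=N\int\operatorname{tr}F\,d\mu+\sqrt N\langle\omega,F\rangle,\qquad\langle s,F\rangle=N^{-1/2}\sum_{a\le r}\xi_a^TF(\lambda_a)\xi_a,$$
where $\omega-s$ is standard Gaussian in $\mathcal S$ and independent of the signal $s$. We call this the *Gaussian experiment*.

Let $\Pi$ be the orthogonal projection onto $\mathcal F_n$. Each step reveals coordinates of $\omega$ along new orthonormal directions that are determined by the past. So, given $s$, the transcript has density
$$\exp\big(-\tfrac12|\Pi(\omega-s)|^2\big)\tag{5.1}$$
with respect to a measure $\nu$ that does not depend on $s$.

### 5.2. Encoding the queries by a Blaschke–Potapov product

Substitute $x=(z+z^{-1})/2$.

**Lemma 5.3.** *Each transcript determines unit vectors $v_1,\dots,v_n\in\mathbb R^d$ with the following property. Put*
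$$U_0=zI,\qquad U_t=U_{t-1}\big(I+(z-1)v_tv_t^T\big),\qquad U=U_n .$$
*For every $F\in\mathcal F_n$, the matrix $\widetilde F=U^{-1}FU^{-T}$ is a polynomial in $1/z$ without constant term, and $\max_{|z|=1}\|\widetilde F(z)\|=\widetilde O(1)|F|$. For a Krylov method of width $b$, $U=z^{1+n/b}I$.*

*Proof.* We show by induction that $zU_t^{-1}p$ is a polynomial in $1/z$ for all $p\in\mathcal P_t$. This is clear for $t=0$.

Let $h=zU_{t-1}^{-1}p_t$, and choose $v_t$ so that $h(\infty)$ is a multiple of $v_t$. The inverse of the new factor is $I-v_tv_t^T+z^{-1}v_tv_t^T$. It is a polynomial in $1/z$, so the claim persists on $\mathcal P_{t-1}$. For the new element,
$$zU_t^{-1}(xp_t)=x(I-v_tv_t^T)h+\frac xz\,v_tv_t^Th .$$
This is a polynomial in $1/z$, because $(I-v_tv_t^T)h$ vanishes at infinity.

The norm bound follows from (3.1), since $U$ is unitary on $|z|=1$. In the Krylov case one can take $v_t=\mathbf e_i$ when $p_t=x^s\mathbf e_i$. ∎

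### 5.3. An invisible direction

Fix one spike, and write $m=m_j$, $g=g_j$ and $\theta=e^g>1$. Let $0<\beta\le LN^{-1/2}$.

A *cluster of size $k$* is described by a symmetric $k\times k$ matrix $K$ with $\|K\|\le L^2$ and a $d\times k$ matrix $\Xi$. Let $(\theta_a,o_a)$ be the eigenpairs of $\Theta=\theta I+\beta K$. The cluster has outliers $\lambda_a=(\theta_a+\theta_a^{-1})/2$ and vectors $\xi_a=\Xi o_a$. From here to the end of Section 6.1, $s$ denotes the signal of this cluster alone.

Given a transcript, define $Y$ by $Yo_a=U(\theta_a)^T\xi_a$, and put $\Psi(z)=Y(\Theta-z)^{-1}$. If $f$ is a polynomial in $1/z$ without constant term, then $f(\theta_a)=\frac1{2\pi\mathrm i}\oint_{|z|=1}f(z)(\theta_a-z)^{-1}dz$. Therefore
$$\Xi=\frac1{2\pi\mathrm i}\oint U^{-T}\Psi\,dz,\qquad\sqrt N\langle s,F\rangle=\frac1{2\pi\mathrm i}\oint\operatorname{tr}\big(\widetilde F\,\Psi Y^T\big)\,dz\quad(F\in\mathcal F_n).\tag{5.2}$$

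Let $\|\cdot\|_2$ denote the $L^2$ norm for normalized arc length on the unit circle. Define the Gramian $P$ by $e^TPe=\|\Psi e\|_2^2$ for $e\in\mathbb R^k$. Equivalently,
$$P=\sum_{i\ge1}\Theta^{-i}Y^TY\Theta^{-i}.$$

**Lemma 5.4.** *Fix $\varepsilon\in(0,1)$ and put $R=N^{1/4-\varepsilon/8}$. Suppose that one of the following holds.*

- *(A) $n\le(1-\varepsilon)mL/(4g)$.*
- *(B) The procedure comes from a Krylov method of fixed width $b$, and $n\le(1-\varepsilon)b(2\lceil m/b\rceil-1)L/(4g)$.*

*Then for large $N$, every transcript and every cluster of size $m$ with $\|K\|\le L$ and $\|\Xi\|_F\le L$ satisfy $\lambda_{\min}(P)\le R^2$.*

*Proof.* Assume (A). Define $Y_t$ and $P_t$ using $U_t$ in place of $U$. Then
$$Y_0=\Xi\Theta,\qquad Y_t=(I-v_tv_t^T)Y_{t-1}+v_tv_t^TY_{t-1}\Theta .$$
With $w=Y_{t-1}^Tv_t$ we have $Y_t^TY_t-Y_{t-1}^TY_{t-1}=\Theta ww^T\Theta-ww^T$. The series for $P_t-P_{t-1}$ telescopes, so
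$$P_t=P_{t-1}+ww^T\preceq P_{t-1}+Y_{t-1}^TY_{t-1}=\Theta P_{t-1}\Theta .$$
Put $S_t=(I+P_t)^{-1}$. Since $\Theta\succeq I$ and $\|S_{t-1}\|\le1$,
$$S_t\succeq\Theta^{-1}S_{t-1}\Theta^{-1}\succeq\theta^{-2}S_{t-1}-CL^2N^{-1/2}I .$$
With $\delta_0=L^3N^{-1/2}$, this gives $S_t+\delta_0I\succeq\theta^{-2}(S_{t-1}+\delta_0I)$.

The difference $S_t-S_{t-1}$ has rank at most one. So, relative to $S_{t-1}+\delta_0I$, all but one of the eigenvalues of $S_t+\delta_0I$ equal $1$, and the remaining one is at least $\theta^{-2}$. Each step thus lowers the determinant by a factor of at most $\theta^2$. Since $\|P_0\|\le CL^2$,
$$\lambda_{\max}(S_n)+\delta_0\ge\det(S_n+\delta_0I)^{1/m}\ge\frac{\theta^{-2n/m}}{CL^2}\ge\frac{N^{-1/2+\varepsilon/2}}{CL^2}.$$
Hence $\lambda_{\max}(S_n)\ge R^{-2}$, which proves the claim.

Assume (B), and let $i_0=\lceil m/b\rceil-1$. Since $bi_0<m$, there is a unit vector $e$ with $\Xi K^ie=0$ for $0\le i<i_0$. We have $\Psi(z)e=\Xi f(\Theta)e$, where $f(u)=u^{1+n/b}/(u-z)$. Taylor expansion at $\theta$ gives, uniformly on $|z|=1$,
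$$|\Psi(z)e|=\widetilde O\big(\theta^{n/b}N^{-i_0/2}\big)=\widetilde O(N^{1/4-\varepsilon/4}).$$
This is less than $R$ for large $N$. ∎

## 6. Optimality of the proposed estimator

### 6.1. An inequality between three consecutive multiplicities

Let $\mathbb Q_k$ be the law of the transcript for a random cluster of size $k$. Here $\Xi$ is standard Gaussian. The matrix $K$ is an independent GOE matrix, with density proportional to $e^{-\operatorname{tr}K^2/4}$, conditioned on $\|K\|\le L^2$.

The invisible direction depends on both the cluster and the transcript, so it cannot simply be deleted. We average over its position instead.

**Lemma 6.1.** *Let $P\succeq0$ be a $k\times k$ matrix, put $\Delta=\det(I+P/R^2)$, and let $O$ be Haar distributed on $O(k)$.*

*(a) If $\lambda_{\min}(P)\le R^2$, then the last diagonal entry of $O^TPO$ is at most $kR^2$ with probability at least $c\Delta^{-1/2}$.*

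*(b) For $k\ge2$, the last two diagonal entries are both at most $C_2R^2$ with probability at most $C\Delta^{-1}$.*

*The constants depend only on $k$ and $C_2$.*

*Proof.* See Appendix A. ∎

**Proposition 6.2.** *Under (A) or (B), every measurable set $E$ of transcripts satisfies*
$$\mathbb Q_m(E)\le C\sqrt{\mathbb Q_{m-1}(E)\,\mathbb Q_{m+1}(E)}+o(1).$$

*Proof.* *Step 1: change of variables.* For a fixed transcript and a fixed $K$, change variables from $\Xi$ to $Y$. Since $\det U=z^{n+d}$, (5.1) shows that $(\mathsf t,Y,K)$ has density
$$f_k=c_k(2\pi)^{-dk/2}(\det\Theta)^{-(n+d)}\exp\Big(-\tfrac12\|\Xi\|_F^2-\tfrac14\operatorname{tr}K^2-\tfrac12|\Pi(\omega-s)|^2\Big)$$
with respect to $\nu(d\mathsf t)\,dY\,dK$, where $c_k\asymp1$. This density and Lebesgue measure are invariant under $(Y,K)\mapsto(YO,O^TKO)$, which sends $P$ to $O^TPO$.

Call $(\mathsf t,Y,K)$ *$q$-good* if
$$\|K\|\le qL,\qquad\|\Xi\|_F\le qL,\qquad|\Pi(\omega-s)|\le qL^2 .$$
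This condition is also invariant. Since $d=O(L)$ and $\dim\mathcal S=O(L^3)$, a sample from $f_m$ is 1-good with high probability.

*Step 2: adding invisible directions.* For $k\in\{m,m+1\}$, separate the first $m-1$ coordinates:
$$Y=(Y',Y''),\qquad K=\begin{pmatrix}K'&H\\H^T&K''\end{pmatrix}.$$
A single prime marks quantities of the cluster $(Y',K')$ of size $m-1$. Let $G'=(\Theta'-z)^{-1}$. Let $G''$ be the lower right block of $(\Theta-z)^{-1}$, so that $G''=(\theta-z)^{-1}I+\widetilde O(N^{-1/2})$ on the unit circle. With $\widetilde Y=Y''-\beta\Psi'H$, the Schur complement formula gives
$$\Psi=(\Psi',0)+\widetilde YG''(-\beta H^TG',\,I),\qquad\Psi Y^T=\Psi'Y'^T+\widetilde YG''\widetilde Y^T.\tag{6.1}$$

Each added direction is described by a triple $\eta=(y,h,u)$, made of a column of $Y''$, a column of $H$ and a diagonal entry of $K''$. For $k=m+1$ there is also one off-diagonal entry $u_{12}$. Put
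$$\widetilde y=y-\beta\Psi'h,\qquad\xi(\eta)=\frac1{2\pi\mathrm i}\oint\frac{U^{-T}\widetilde y}{\theta-z}\,dz .$$
Suppose that $\|\widetilde y\|_2=O(R)$ for each added direction. Then (5.2), (6.1) and Lemma 5.3 give
$$|\Pi(s-s')|=\widetilde O(N^{-\varepsilon/4}),\qquad\Xi=\big(\Xi',\xi(\eta_1),\dots\big)+\widetilde O(N^{-1/4}),\qquad\Delta\asymp\Delta'.\tag{6.2}$$
For the last relation, note that $\Psi-(\Psi',0)$ has norm $O(R)$ as a map from $\mathbb R^k$ to $L^2$. So the quadratic forms $R^2I+P$ and $R^2I+(P'\oplus0)$ are comparable.

Let $\mathcal E$ be the set of $\eta$ with
$$\|\widetilde y\|_2\le C_1R,\qquad|\xi(\eta)|\le2L,\qquad|h|\le L,\qquad|u|\le L,$$
where $C_1$ is chosen in Step 3. Define
$$\varphi(\eta)=(2\pi)^{-d/2}\theta^{-(n+d)}e^{-|\xi(\eta)|^2/2-|h|^2/2-u^2/4},\qquad\rho=\sqrt{\Delta'}\int_{\mathcal E}\varphi(\eta)\,d\eta .$$
Both $\mathcal E$ and $\rho$ depend only on $(\mathsf t,Y',K')$.

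Suppose that $(\mathsf t,Y',K')$ is 2-good, that the added triples lie in $\mathcal E$, and that $|u_{12}|\le1$. Then $\|K\|=O(L)$ and $(\det\Theta)^{n+d}=(1+o(1))\theta^{k(n+d)}$. By (6.2),
$$f_m\asymp f_{m-1}\varphi(\eta),\qquad f_{m+1}\asymp f_{m-1}\varphi(\eta_1)\varphi(\eta_2).\tag{6.3}$$

*Step 3: an upper bound at size $m$.* All integrals below are restricted to $\mathsf t\in E$. Invariance, Lemma 5.4 and Lemma 6.1(a) give
$$\mathbb Q_m(E)\le o(1)+C\int_{\text{1-good}}f_m\sqrt\Delta\;\mathbf 1\{P_{mm}\le mR^2\}.$$
The last column of $\Psi$ is $\widetilde yG''$, and $|G''|\asymp1$. So the indicator forces $\|\widetilde y\|_2\le C_1R$ for a suitable constant $C_1$. By (6.2), the primed variables are then 2-good and $\eta\in\mathcal E$. Hence (6.3) gives
$$\mathbb Q_m(E)\le o(1)+C\int_{\text{2-good}}f_{m-1}\,\rho .\tag{6.4}$$

*Step 4: a lower bound at size $m+1$.* If $\eta_1,\eta_2\in\mathcal E$, then (6.1) bounds the last two diagonal entries of $P$ by $C_2R^2$. Invariance, Lemma 6.1(b), (6.2) and (6.3) give
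$$\mathbb Q_{m+1}(E)\ge c\int f_{m+1}\,\Delta\;\mathbf 1\{P_{mm},P_{m+1,m+1}\le C_2R^2\}\ge c'\int_{\text{2-good}}f_{m-1}\,\rho^2 .\tag{6.5}$$
Apply the Cauchy–Schwarz inequality in (6.4), and then use (6.5). ∎

Since $\mathbb Q_{m+1}(E)\le1$, the sequence $\mathbb Q_m$ is contiguous with respect to $\mathbb Q_{m-1}$.

### 6.2. Return to the covariance model

It remains to compare the GOE clusters with the actual outliers. For $\delta\in\mathbb R^r$, define $\lambda(\delta)$ by
$$\lambda_a(\delta)=\cosh\log(e^{g_j}+\beta\delta_a),\qquad a\in I_j .$$

**Lemma 6.3.** *Let $e_N:\mathbb R^r\to[0,1]$ be measurable, and suppose that $\mathbb E\,e_N(\lambda_1,\dots,\lambda_r)\to0$ for the outliers of $A$. Let the blocks $(\delta_a)_{a\in I_j}$ be the ordered eigenvalues of independent GOE matrices. If $\beta\sqrt N\to\infty$ sufficiently slowly, then $\mathbb E\,e_N(\lambda(\delta))\to0$.*

*Proof.* See Appendix A. ∎

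**Theorem 6.4.** *Suppose Assumption 1 holds, $X$ is Gaussian, and the eigenvectors of $\Sigma$ are Haar distributed. Fix $j$ and $\varepsilon\in(0,1)$. Let $\mathbb P'$ denote the model in which $m_j$ is replaced by $m_j-1$. Every algorithm with $n\le(1-\varepsilon)m_jn_j$ products satisfies*
$$\liminf_{N\to\infty}\big[\mathbb P(\widehat r\ne r)+\mathbb P'(\widehat r\ne r-1)\big]>0 .$$
*For a Krylov method of fixed width $b$, the same holds whenever $n\le(1-\varepsilon)\,b\,(2\lceil m_j/b\rceil-1)\,n_j$.*

*Proof.* Suppose both errors tend to zero along a subsequence. By Lemmas 5.1 and 5.2, the same is true for one moment procedure in the Gaussian experiment. For each of the two models, let $e_N$ be its error probability given the outliers. Apply Lemma 6.3 to both, with a common $\beta\le LN^{-1/2}$. The errors still tend to zero when all clusters are independent GOE clusters. Conditioning on $\|K\|\le L^2$ changes them by $o(1)$.

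The clusters other than $j$ now have the same law in both models. The procedure can therefore sample their signal from its seed and add it to its observations. We obtain a procedure for a single cluster, and a set $E$ of transcripts with $\mathbb Q_m(E)\to1$ and $\mathbb Q_{m-1}(E)\to0$. This contradicts Proposition 6.2. ∎

Lowering a multiplicity does not increase $n_*$. So with $(1+\varepsilon)n_*$ products, Algorithm P.1 is consistent under both $\mathbb P$ and $\mathbb P'$. Theorem 6.4, applied to an index that attains $n_*$, shows that this threshold is sharp.

**Example.** Take $\Sigma=\operatorname{diag}(5,5,4.5,1.5,\dots,1.5)$ and $N/M=1/2$, as in Simulation 1 of [1], and rotate $\Sigma$ at random. Then $g_1\approx1.194$ and $g_2\approx1.040$. The leading coefficients of $\log N$ are as follows.

| Method | Coefficient |
|---|---|
| Algorithm P.1 with $\mu_{\rm ASD}$ given, optimal among all algorithms | $0.4188\ldots$ |
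| Any Krylov method of width 1 | at least $0.628$ |
| Any Krylov method of width 2 | at least $0.480$ |
| Any Krylov method of width $b\ge3$ | at least $0.240\,b$ |

No choice of block size attains the optimum.

## Appendix A. Proofs of the technical lemmas

**Proof of Lemma 5.1.** Write $A=O\Lambda O^T$ with $O$ Haar distributed, and condition on the diagonal matrix $\Lambda$. Take independent standard Gaussian vectors $\mathbf b_1,\dots,\mathbf b_n$, and let $\xi_a$ collect their $a$th coordinates. Represent the vector $\sum_ip_i(\Lambda)\mathbf b_i$ by the vector polynomial $p$. The inner product of the vectors represented by $p$ and $q$ is $\mathcal M(p\odot q)$.

We sample $O$ only as it is needed. Before query $t$, we maintain the following.

- $O^T$ has been fixed on the span $V$ of the earlier queries and replies.
- The vectors in $O^TV$ are represented in $\mathcal P_{t-1}$, and $\mathbf b_t$ has not been used.
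- The conditional law of $O$ is uniform among the orthogonal matrices consistent with these choices.

Suppose the query $\mathbf q$ has a nonzero component orthogonal to $V$. Let $O^T$ map its direction to the normalized projection of $\mathbf b_t$ onto $(O^TV)^\perp$, which has the required uniform law. Enlarge $V$ accordingly. In either case, $O^T\mathbf q$ is now represented by some $p_t\in\mathcal P_{t-1}$, and $\Lambda O^T\mathbf q$ is represented by $xp_t$.

Suppose $\Lambda O^T\mathbf q$ has a nonzero component orthogonal to $O^TV$. Let $O$ map its direction to a uniform unit vector in $V^\perp$, drawn from the seed. This determines the reply and restores the three properties. Every coefficient used is computed from inner products that the procedure has seen.

For a Krylov method, the array $(A^s\mathbf b_i)_{s\le n/b,\,i\le b}$ has an orthogonally invariant law. It can therefore be generated from its Gram matrix and an independent Haar rotation. ∎

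**Proof of Lemma 5.2.** Let $(F_k)$ be an orthonormal basis of $\mathcal S$. Let $\xi$ be the concatenation of the $\xi_a$ with $a>r$, and put
$$Q_k=N^{-1/2}\bigoplus_{a>r}F_k(\lambda_a),\qquad Z_k=\xi^TQ_k\xi-\operatorname{tr}Q_k .$$
By (3.1), $\|Q_k\|=\widetilde O(N^{-1/2})$. By (3.2), the functional in the lemma differs from $Z$ by a deterministic vector of norm $o(1)$. It therefore suffices to treat $Z$.

Let $H_{kl}=2\langle Q_k\xi,Q_l\xi\rangle$. By (3.2) and a variance computation, $\mathbb E\|H-I\|_F^2=\widetilde O(N^{-1})$. Let $\chi$ be a smooth cutoff that equals $1$ when $\|H-I\|_F\le1/4$ and $0$ when $\|H-I\|_F\ge1/2$. Put $G=\chi H^{-1}$ and $V_k=\sum_lG_{kl}Q_l\xi$, so that $V_k\cdot\nabla Z_i=\chi\delta_{ki}$.

For smooth $\varphi$ that is bounded and has bounded gradient, Gaussian integration by parts gives
$$\mathbb E[\chi\,\partial_k\varphi(Z)]=\mathbb E\Big[\varphi(Z)\sum_l\big(G_{kl}Z_l-\nabla G_{kl}\cdot Q_l\xi\big)\Big].$$
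We have $|\nabla G_{kl}\cdot Q_l\xi|\le\widetilde O(N^{-3/2})|\xi|^2$ and $\mathbb E|\sum_lG_{kl}Z_l-\chi Z_k|=\widetilde O(N^{-1/2})$. Therefore
$$\big|\mathbb E[\chi(\partial_k\varphi(Z)-Z_k\varphi(Z))]\big|\le\widetilde O(N^{-1/2})\|\varphi\|_\infty .\tag{A.1}$$

Let $h$ be smooth and compactly supported, with values in $[0,1]$ and Gaussian mean $\bar h$. With $\mathsf P_t$ the Ornstein–Uhlenbeck semigroup, set $f=-\int_0^\infty(\mathsf P_th-\bar h)\,dt$. Then
$$\sum_k(\partial_k^2f-z_k\partial_kf)=h-\bar h,\qquad\|\partial_kf\|_\infty\le\int_0^\infty\frac{e^{-t}\,dt}{\sqrt{1-e^{-2t}}}\le2 .$$
Apply (A.1) with $\varphi=\partial_kf$, and sum over the $O(L^3)$ indices. Since $\mathbb P(\chi\ne1)=\widetilde O(N^{-1})$, we obtain $|\mathbb Eh(Z)-\bar h|=\widetilde O(N^{-1/2})$, uniformly in $h$. ∎

**Proof of Lemma 6.1.** Work in an eigenbasis of $P$, with eigenvalues $\pi_1\le\dots\le\pi_k$. Let $\mathbf g,\mathbf g'$ be independent standard Gaussian vectors.

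(a) The last column of $O$ has the law of $\mathbf g/|\mathbf g|$. Consider the event that $|\mathbf g_1|\ge1$ and $\mathbf g_i^2\le(1+\pi_i/R^2)^{-1}$ for all $i\ge2$. It has probability at least $c\Delta^{-1/2}$. On this event, $\mathbf g^TP\mathbf g/|\mathbf g|^2\le kR^2$.

(b) On the event in question, $e^TPe\le2C_2R^2|e|^2$ for all $e$ in the span of the last two columns. This span has the law of $\operatorname{span}(\mathbf g,\mathbf g')$, which is independent of $|\mathbf g|$ and $|\mathbf g'|$. So the probability of the event, multiplied by $\mathbb P(|\mathbf g|\le1)^2$, is at most
$$\mathbb P\big(\mathbf g^T(I+P/R^2)\mathbf g\le1+2C_2\big)^2 .$$
The ellipsoid here has volume $C\Delta^{-1/2}$, and the Gaussian density is bounded. ∎

**Proof of Lemma 6.3.** We may take $\Sigma$ diagonal. For bounded $\delta$, let $\Sigma_\delta$ have the spikes whose normalized images under $\psi$ are the $\lambda_a(\delta)$. These spikes are $O(\beta)$-Lipschitz in $\delta$, and they equal the original ones at $\delta=0$. Build all the matrices $W_\delta$ from the same $X$, and write the normalized outliers of $W_\delta$ as $\lambda(\Phi(\delta))$.

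The likelihood ratio of the data at $\delta$ to the data at $0$ has second moment $\exp(O(N\beta^2))$. By the Cauchy–Schwarz inequality,
$$\mathbb E\,e_N(\lambda(\Phi(\delta)))\to0\quad\text{uniformly for bounded }\delta,\tag{A.2}$$
provided that $N\beta^2=o\big(\log(1/\mathbb E\,e_N(\lambda_1,\dots,\lambda_r))\big)$.

Let $\mathcal C$ be the open set of $\delta$ whose coordinates decrease strictly within each $I_j$. We claim that $\Phi(\delta)\to\delta$ in probability for each $\delta\in\mathcal C$. Write
$$X^T\Sigma_\delta X=X_1^T\Sigma_1X_1+B_0,$$
where $X_1$ consists of the first $r$ rows of $X$, $\Sigma_1$ contains the spikes, and $B_0$ is independent of $X_1$. For $\lambda>\|B_0\|$, the number of eigenvalues of $W_\delta$ above $\lambda$ equals the number of positive eigenvalues of
$$X_1(\lambda-B_0)^{-1}X_1^T-\Sigma_1^{-1}.$$
Take $\lambda=\psi(\ell)$ with $\ell$ near a spike. We have $B_0\preceq X^T\Sigma_0X$, and the difference has rank $r$. So Lemma 3.1(b) gives
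$$M^{-1}\operatorname{tr}(\lambda-B_0)^{-1}=-m_{\rm dMP}(\lambda)+O(N^{-3/4})=\ell^{-1}+O(N^{-3/4})$$
with high probability. By a conditional variance bound, the $r\times r$ matrix above equals $\ell^{-1}I-\Sigma_1^{-1}+O_{\mathbb P}(N^{-1/2})$. Now take $\ell$ at a small fixed multiple of $\beta$ on either side of each spike. Since $\beta\sqrt N\to\infty$, the claim follows.

Let $Q\subset Q'$ be closed cubes in $\mathcal C$, with $Q$ in the interior of $Q'$. With high probability $\|X\|\le3$, so Weyl's inequality makes $\Phi$ Lipschitz on $Q'$ with a bounded constant. The convergence is therefore uniform on $Q'$, in probability.

It follows that, with high probability, the map $\delta\mapsto u+\delta-\Phi(\delta)$ sends $Q'$ into itself for every $u\in Q$. Brouwer's theorem then gives $Q\subset\Phi(Q')$. On this event, the area formula yields
$$\int_Qe_N(\lambda(u))\,du\le C\int_{Q'}e_N(\lambda(\Phi(\delta)))\,d\delta .$$
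The left side is deterministic, so it tends to zero by (A.2). Finally, the ordered GOE eigenvalues have a fixed bounded density on $\mathcal C$, and finitely many such cubes carry all but an arbitrarily small part of its mass. ∎

## References

1. C. Abi Younes, X. Ding and T. Trogdon. A Lanczos-based algorithmic approach for spike detection in large sample covariance matrices. arXiv:2504.03066.
2. J. Baik, G. Ben Arous and S. Péché. Phase transition of the largest eigenvalue for nonnull complex sample covariance matrices. *Ann. Probab.* 33, 2005.
3. T. Chen, E. N. Epperly, R. A. Meyer, C. Musco and A. Rao. Does block size matter in randomized block Krylov low-rank approximation? Preprint, 2025.
4. S. Chewi, J. de Dios Pont, J. Li, C. Lu and S. Narayanan. Query lower bounds for log-concave sampling. *J. ACM* 71, 2024.
5. A. Chiplunkar, M. Kapralov, S. Khanna, A. Mousavifar and Y. Peres. Testing graph clusterability: algorithms and lower bounds. *FOCS*, 2018.
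6. M. Dereziński, E. N. Epperly and R. A. Meyer. The matrix-vector complexity of $Ax=b$. arXiv:2602.04842.
7. E. Di Napoli, E. Polizzi and Y. Saad. Efficient estimation of eigenvalue counts in an interval. arXiv:1308.4275.
8. X. Ding. Spiked sample covariance matrices with possibly multiple bulk components. *Random Matrices Theory Appl.* 10, 2021.
9. J. Garza-Vargas and A. Kulkarni. The Lanczos algorithm under few iterations: concentration and location of the output. arXiv:1904.06012.
10. A. Knowles and J. Yin. Anisotropic local laws for random matrices. *Probab. Theory Related Fields* 169, 2017.
11. A. B. J. Kuijlaars. Riemann–Hilbert analysis for orthogonal polynomials. In *Orthogonal Polynomials and Special Functions*, Lecture Notes in Math. 1817, 2003.
12. R. A. Meyer, C. Musco and C. Musco. On the unreasonable effectiveness of single vector Krylov methods for low-rank approximation. *SODA*, 2024.
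13. B. C. Moore. Principal component analysis in linear systems: controllability, observability, and model reduction. *IEEE Trans. Automat. Control* 26, 1981.
14. I. Nourdin and G. Peccati. *Normal Approximations with Malliavin Calculus*. Cambridge University Press, 2012.
15. V. P. Potapov. The multiplicative structure of $J$-contractive matrix functions. *Trudy Moskov. Mat. Obshch.* 4, 1955.
16. M. Simchowitz, A. El Alaoui and B. Recht. On the gap between strict-saddles and true convexity: an $\Omega(\log d)$ lower bound for eigenvector approximation. arXiv:1704.04548.
17. M. Simchowitz, A. El Alaoui and B. Recht. Tight query complexity lower bounds for PCA via finite sample deformed Wigner law. arXiv:1804.01221.
18. D. C. Sorensen. Implicit application of polynomial filters in a $k$-step Arnoldi method. *SIAM J. Matrix Anal. Appl.* 13, 1992.
19. H. Zhang, W. Wu, C. Zhang, Y. Li, C. Zheng, C. Fang, H. Li and Z. Lin. Matrix-vector complexity of low-rank approximation. arXiv:2609.35840.
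20. Y. Zhang. Eigenvalue and eigenvector approximation for random matrices using low-degree polynomials. arXiv:2609.28781.
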